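# Sharp Impossibility Theorems for Linear Redistribution of VCG Payments in Assignment of Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\ge2$ heterogeneous objects be assigned to $n\ge p+2$ unit-demand agents by a feasible, individually rational Groves mechanism. Gujar and Narahari proved that, for unrestricted valuations and one particular ranking of the bids, no linear rebate function guarantees to return a positive fraction of the VCG payments. We strengthen their theorem in three directions and prove a converse in each.

First, on a convex valuation domain containing zero, a linear rebate function that ranks zero bids last can guarantee a positive fraction if and only if the agents agree on the order of the objects up to a constant factor in regret. On the domain of all valuations that respect one common order, the best fraction for anonymous rebates of this kind tends to $2/(p(p+1))$ as $n\to\infty$. Second, for unrestricted valuations and anonymous linear rebates, the impossibility holds for every ranking if and only if $n\le p^2+1$. Third, for unrestricted valuations, it holds for piecewise linear rebates whose finitely many linear tests involve at most three bid entries each, and it fails with four.

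## 1 Introduction

A planner has $p$ different objects, and each of $n>p$ agents can use one of them. The Clarke (VCG) mechanism assigns the objects efficiently and makes truthful bidding a dominant strategy. It also collects a surplus, for which a public planner may have no use. Exact budget balance is impossible in general [4], but part of the surplus can be returned as *rebates*. Incentives are preserved if each agent's rebate depends only on the bids of the others. The rebates should meet three requirements.

1. *Feasibility:* they total at most the surplus.
2. *Individual rationality:* no agent loses by participating.
3. *Non-zero efficiency:* a fixed positive fraction of the surplus is returned at every bid profile.

The simplest rebate functions rank the other bids and take a fixed linear combination of them. For identical objects, such a function is optimal. For heterogeneous objects, Gujar and Narahari [5, Theorem 2] proved that a deterministic, anonymous linear rebate function cannot meet the three requirements. Their theorem concerns one domain, one ranking and one notion of linearity. We determine how far each of these can be changed before the impossibility ends.

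### 1.1 Relevant Work

Bailey [1] and Cavallo [2] introduced rebates which, in our setting, give an agent $1/n$ of the surplus collected in her absence. Moulin [13] and Guo and Conitzer [10] found the worst case optimal rebates for identical objects. Naroditskiy, Polukarov and Jennings [14] studied piecewise linear optimal payments in single-parameter domains.

Besides their impossibility theorem, Gujar and Narahari [5] gave a linear mechanism for valuations lying on a single ray. They asked for a characterization of the heterogeneous situations in which linear rebates have non-zero efficiency. The journal version [6, Section 3] also leaves open whether the impossibility survives other types of linearity, such as a linear combination of the sorted bid entries.

Later work concentrated on non-linear rebates. Guo [8] treated gross substitutes. Guo [9] proved that the non-linear HETERO mechanism of [6] is worst case optimal for unit demand. Its efficiency tends to 1 as $n\to\infty$ with $p$ fixed. Manisha, Jawahar and Gujar [12] trained neural rebate functions, and their linear networks had zero worst case efficiency for heterogeneous objects. To our knowledge, both questions above have remained open.

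### 1.2 Contributions and Outline

An agent's *regret* for an object is her highest value minus her value for that object. In the following summary, $p\ge2$, $n\ge p+2$, and all rebates are feasible and individually rational.

- **Domains.** Consider a convex domain containing zero, and rankings that place zero bids last. A linear rebate function with non-zero efficiency exists if and only if the objects can be numbered so that regrets increase up to a constant factor (Theorem 2). This contains the theorem of [5] and answers its question for convex domains. On the domain $x_1\ge\dots\ge x_p\ge0$, the best efficiency of anonymous rebates of this kind tends to $2/(p(p+1))$ (Theorem 5).
- **Rankings.** For unrestricted valuations and anonymous linear rebates, the impossibility holds for all rankings exactly when $n\le p^2+1$ (Theorem 3). With suitable rankings, which do not place zero bids last, the efficiency tends to 1 for fixed $p$ (Theorem 6).
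- **Other types of linearity.** For unrestricted valuations, the impossibility persists when the coefficients depend on finitely many linear tests of at most three entries each. This answers the question of [6]. Tests of four entries allow non-zero efficiency (Theorem 4).

Section 2 gives the notation and background. Section 3 states the three sharp theorems and proves their impossibility halves. Sections 4 and 5 construct the matching mechanisms, and Section 6 concludes. Appendix A characterizes the convex cones on which linear rebates work when zero bids are ranked last and, as in [5], bids with larger marginal contribution are ranked first.

## 2 Preliminaries and Notation

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $n,\ p$ | Numbers of agents and objects, $n>p\ge2$ |
| $P$ | $p(p+1)/2$ |
| $D$ | Common domain of valuations, $0\in D\subseteq\mathbb R_+^p$, $D\ne\{0\}$ |
| $u_j,\ \mathbf 1$ | The $j$th unit vector and the all-ones vector |
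| $\Vert x\Vert$ | The *size* $\max_j x_j$ of a bid $x$ |
| $d_j(x)$ | The *regret* $\Vert x\Vert-x_j$ |
| $b,\ b_{-i}$ | A bid profile, and the bids of the agents other than $i$ |
| $W(y),\ t(y)$ | Optimal welfare and total Clarke payment for a list $y$ of bids |
| $r_i,\ R$ | Rebate $r_i(b_{-i})$ of agent $i$, and $R(b)=\sum_i r_i(b_{-i})$ |
| $e$ | The *efficiency* $\inf\{R(b)/t(b):b\in D^n,\ t(b)>0\}$ |

Receiving nothing is treated as option $p+1$, with value and price zero, so $d_{p+1}(x)=\|x\|$. An object with zero regret is a *favourite*. Adding or deleting zero bids does not change $t$.

A zero bidder has zero Clarke utility, so individual rationality is equivalent to $r_i\ge0$. We call a rebate function *admissible* if $r_i\ge0$ and $R\le t$. It then satisfies

$$e\,t(b)\le R(b)\le t(b),\tag{1}$$

$$0\le r_i(b_{-i})\le t(b_{-i}).\tag{2}$$

The upper bound in (2) follows by setting $b_i=0$.

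**Definition 1.** A *ranking* is any rule that arranges $b_{-i}$ in a list $y_1,\dots,y_{n-1}$. The order may depend on all of $b_{-i}$. The ranking is *zero-last* if zero bids always follow non-zero bids. A rebate function is *linear* if, for some ranking and fixed $c_0\in\mathbb R$ and $c_1,\dots,c_{n-1}\in\mathbb R^p$,

$$r_i=c_0+c_1\cdot y_1+\dots+c_{n-1}\cdot y_{n-1}.$$

Unless stated otherwise, linear rebate functions are *anonymous*: the coefficients are common to all agents, and the list depends only on the multiset of other bids.

By (2), admissibility forces $c_0=0$. In our constructions, all unspecified ties and choices are resolved lexicographically, which preserves anonymity.

**Definition 2.** For $K\ge1$, the domain $D$ is *$K$-ordered* if the objects can be numbered so that

$$d_j(x)\le K\,d_k(x)\qquad\text{for all }x\in D\text{ and }1\le j<k\le p.$$

The inequality then holds for $k=p+1$ as well. Since some regret is always zero, object 1 is a favourite of every bid in such a domain.

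For example, $D_\ge=\{x:x_1\ge\dots\ge x_p\ge0\}$ is 1-ordered. The domain in which $x_j\le(1-\delta)x_1$ for all $j\ge2$ is $(1/\delta)$-ordered, although its members may disagree about objects $2,\dots,p$. No domain containing both $(1,1,0)$ and $(1,0,1)$ is $K$-ordered.

### 2.1 Clarke Payments as Equilibrium Prices

At prices $q\in\mathbb R_+^p$, a bid $x$ *demands* the options that maximize $x_j-q_j$. The prices are *equilibrium prices* if some assignment gives every bid a demanded option and assigns every object of positive price. We use the following classical result.

**Theorem 1 ([15, 11, 7]).** *Every list $y$ has a coordinatewise least equilibrium price vector $q$. Moreover,*

$$t(y)=\sum_{j=1}^p q_j,\qquad W(y)-W(y_{-a})=\max_{j\le p+1}(y_{aj}-q_j),\qquad q_j=W^{+j}(y)-W(y),$$

*where $W^{+j}$ is the optimal welfare when a second copy of object $j$ is available.*

We fix an equilibrium assignment at $q$ and write $Q_1\ge\dots\ge Q_p\ge Q_{p+1}=0$ for the sorted prices. The next lemma collects known facts; see Demange and Gale [3] for (b) and Guo [8] for (c). We include the short proofs.

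**Lemma 1.**

(a) *A bid $x$ that receives option $j$ has $d_j(x)\le Q_1\le t$.*

(b) *If $S$ is a non-empty set of objects with positive prices, at least $|S|+1$ bids demand an object of $S$.*

(c) *$t(b_{-i})\le t(b)$ for all $i$, and $\sum_i t(b_{-i})\ge(n-p-1)\,t(b)$.*

**Proof:** (a) Comparing option $j$ with a favourite gives $x_j-q_j\ge\|x\|-Q_1$.

(b) Otherwise only the holders of $S$ demand objects of $S$. Lowering all prices in $S$ by the same small amount then preserves the equilibrium, contradicting minimality.

(c) Let $q$ and $q'$ be the least prices for $b$ and $b_{-i}$. Suppose $S=\{j:q'_j>q_j\}$ is non-empty. By (b), at least $|S|+1$ bids demand objects of $S$ at $q'$. At $q$, these bids demand only objects of $S$, which is impossible in equilibrium. Hence $q'\le q$.

Next, an optimal assignment with object $j$ duplicated serves at most $p+1$ agents. Removing any other agent leaves $W^{+j}$ unchanged and does not increase $W$, so it does not decrease $q_j$. Summing over $i$ and $j$ gives the second claim. ∎

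The following lemma applies the idea of Bailey and Cavallo to an approximation of the surplus.

**Lemma 2.** *Let $0<A\le B$, and suppose $A\,t(y)\le f(y)\le B\,t(y)$ for all lists of $n-1$ bids from $D$. Then $r_i=f(b_{-i})/(nB)$ is admissible and has efficiency at least $\frac{n-p-1}{n}\cdot\frac AB$.*

**Proof:** We have $\frac{A}{nB}t(b_{-i})\le r_i\le\frac1n t(b_{-i})$. Sum over $i$ and use Lemma 1(c). ∎

## 3 Impossibility of Linear Rebate Functions with Non-Zero Efficiency

### 3.1 Convex Domains

Our main result is the following.

**Theorem 2.** *Let $D$ be convex with $0\in D$, and let $n\ge p+2$. An admissible linear rebate function with a zero-last ranking and non-zero efficiency exists if and only if $D$ is $K$-ordered for some finite $K$. More precisely:*

(a) *If such a function has efficiency $e>0$, then $D$ is $K$-ordered with $K=(p^2/(4e))^{p-2}$. This also holds for $n=p+1$, and without anonymity.*

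(b) *If $D$ is $K$-ordered, there is such a function with efficiency at least $\frac{n-p-1}{n}\cdot\frac1{K^2P}$.*

Part (b) is proved in Section 4. For (a), we use profiles made of equal bids and zeros, as in [10, 5], and let the common bid vary over $D$.

**Proof of (a):** Write $x_{(1)}\ge\dots\ge x_{(p)}$ for the sorted entries of $x$. Then $G_k(x)=x_{(1)}-x_{(k)}$ is the $k$th smallest regret of $x$.

*Observation 1: each $G_k$ is comparable to a linear function.* Fix $2\le k\le p$. Let agents $1,\dots,k$ bid $x$ and the others bid zero. Each of the first $k$ agents has marginal contribution $x_{(k)}$, so

$$t=\sum_{j\le k}\big(x_{(j)}-x_{(k)}\big)\in\big[G_k(x),\,(k-1)G_k(x)\big].$$

Each agent's ranked list consists of a fixed number of copies of $x$ followed by zeros. Hence $R$ is a linear function $L_k(x)$, and (1) gives

$$e\,G_k(x)\le L_k(x)\le(k-1)\,G_k(x).\tag{3}$$

By homogeneity, (3) holds on the cone generated by $D$. The rest of the proof uses only (3), so we may assume that $D$ is a convex cone.

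*Observation 2: there is a common favourite.* Choose $x\in D$ with the fewest favourites. Let $S$ be its set of favourites, and let $s=|S|$. We claim that every object of $S$ is a favourite of every $x'\in D$. This is clear if $s=p$.

Otherwise put $z_\lambda=(1-\lambda)x+\lambda x'$ for $0\le\lambda<1$. By (3),

$$s\,G_{s+1}(z_\lambda)\ge L_{s+1}(z_\lambda)\ge(1-\lambda)\,e\,G_{s+1}(x)>0.$$

So $z_\lambda$ has at most $s$ favourites, and hence exactly $s$. A sufficiently small perturbation creates no new favourite. The set of favourites is therefore locally constant in $\lambda$, and equals $S$ on $[0,1)$. Letting $\lambda\to1$ proves the claim.

Give the number 1 to an object of $S$. Each regret $d_j(x)=x_1-x_j$ is now linear and non-negative on $D$.

*Observation 3: the other objects can be numbered one at a time.* Put $K_k=(p^2/(4e))^{k-1}$. This sequence is non-decreasing, since $p\ge2$ and $e\le1$. For $k=1,\dots,p-1$, we choose object $k$ so that $d_k\le K_kd_l$ on $D$ for every object $l$ not yet numbered. Object 1 has this property.

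Let $k\ge2$, let $J$ be the set of the $p-k+1$ unnumbered objects, and let $m=\min_{j\in J}d_j$. Any $k$ objects include a member of $J$. Also, the $k-1$ numbered objects have regret at most $K_{k-1}m$. Thus

$$m\le G_k\le K_{k-1}m.\tag{4}$$

We claim that some $j\in J$ satisfies $d_j\le(|J|/e)L_k$ throughout $D$. If not, after scaling, each $j\in J$ has a witness $x^j\in D$ with

$$d_j(x^j)=1,\qquad L_k(x^j)<e/|J|.$$

The sum $z=\sum_{j\in J}x^j$ lies in $D$ and has $m(z)\ge1$ and $L_k(z)<e$. This contradicts (3) and (4).

Give the number $k$ to an object $j$ as in the claim. By (3) and (4),

$$d_k\le\frac{(p-k+1)(k-1)}{e}\,K_{k-1}\,m\le K_k\,m.$$

After step $p-1$, we conclude that $D$ is $K_{p-1}$-ordered. ∎

*Note:* The proof needs zero bids to be ranked last only when there are at most $p$ non-zero bids, all equal. The ranking of [5] has this property on the convex subdomain $\{0\}\cup(0,\infty)^p$ (Appendix A). That subdomain has no common favourite, so Theorem 2 of [5] follows.

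### 3.2 Arbitrary Rankings

We now drop all restrictions on how the bids are ordered.

**Theorem 3.** *Let $D=\mathbb R_+^p$. Some ranking admits an admissible, anonymous linear rebate function with non-zero efficiency if and only if $n\ge p^2+2$.*

The "if" part is proved in Section 5.

**Proof of the "only if" part:** Assume $e>0$. We find $p^2+1$ different positions among $1,\dots,n-1$.

*Observation 1: at least $p$ coefficient vectors are zero.* Take bids $x^1,\dots,x^p$ with positive entries, where $j$ is the unique favourite of $x^j$. Complete the list with zeros. The surplus is zero, so (2) gives

$$\sum_j c_{\sigma(j)}\cdot x^j=0$$

for some injection $\sigma$ that depends on the bids. These tuples of bids form a non-empty open set, which finitely many proper subspaces cannot cover. Hence, for some $\sigma$, all the vectors $c_{\sigma(j)}$ vanish.

*Observation 2: for each ordered pair $j\ne k$, some coefficient vector is a positive multiple of $u_j-u_k$.* Let $F=\{x\in\mathbb R^p:x_j=x_k\}$. Choose $z,z'\in F$ with positive entries and with favourites exactly $j$ and $k$. Such pairs form a non-empty open subset of $F\times F$. We may therefore choose the pair so that, for any two positions $a\ne a'$,

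$$c_a\cdot z+c_{a'}\cdot z'=0\quad\Longrightarrow\quad c_a\text{ and }c_{a'}\text{ are orthogonal to }F.\tag{5}$$

For $0<\varepsilon<1$, let two agents bid $z+\varepsilon^2u_j$ and $z'+\varepsilon u_j$, and let the rest bid zero. The second agent receives $j$ and pays $\varepsilon^2$, and nobody else pays.

By (2), the two non-zero bidders get no rebate. By (1), some zero bidder gets between $e\varepsilon^2/n$ and $\varepsilon^2$. Along a sequence $\varepsilon\to0$, the two bids occupy fixed positions $a$ and $a'$ in her list. Thus

$$\frac{e\varepsilon^2}{n}\le(c_a\cdot z+c_{a'}\cdot z')+\varepsilon\,c_{a'j}+\varepsilon^2c_{aj}\le\varepsilon^2.$$

The constant term must vanish. It follows that $c_{a'j}=0$, and then that $c_{aj}>0$. By (5), $c_a$ is a positive multiple of $u_j-u_k$.

*Observation 3: some coefficient vector has a non-zero coordinate sum.* If everyone bids $\mathbf 1$, then $t=p$ and $R=n\sum_a c_a\cdot\mathbf 1$. The latter must be positive.

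The three observations give disjoint sets of positions. Hence $n-1\ge p+p(p-1)+1=p^2+1$. ∎

### 3.3 Other Types of Linearity

**Definition 3.** A rebate function has *width at most $w$* if, for each agent $i$, there are finitely many affine functions of $b_{-i}$, called *tests*, such that:

- each test involves at most $w$ entries of $b_{-i}$;
- on each set where every test has a constant sign ($+$, $0$ or $-$), $r_i$ agrees with an affine function.

Sorting requires only comparisons of two entries. So the rebates suggested in [6], which are linear in the $(n-1)p$ sorted entries, have width at most 2. The same holds if the entries are sorted object by object.

**Theorem 4.** *Let $D=\mathbb R_+^p$. Every admissible rebate function of width at most 3, anonymous or not, has zero efficiency. If $n\ge p+2$, there is an admissible, anonymous one of width at most 4 with efficiency at least $\frac{n-p-1}{nP}$.*

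The second statement is proved in Section 5.

**Proof of the first statement:** For $\alpha,\alpha',g,g'>0$, consider

$$b_1=(\alpha+g,\alpha,0,\dots,0),\qquad b_2=(\alpha'+g',\alpha',0,\dots,0),$$

with all other bids zero. Here $t=\min(g,g')$.

Consider the tests of all agents on this family. Fix $\alpha,\alpha'$ so that every test that does not vanish on the whole plane $g=g'=0$ is non-zero at the chosen point of that plane. These tests keep their signs for small $g,g'$.

Every other test has the form

$$\lambda(b_{11}-b_{12})+\lambda'(b_{21}-b_{22})=\lambda g+\lambda'g'.$$

It involves at most three entries, so $\lambda=0$ or $\lambda'=0$. Its sign is therefore constant for $g,g'>0$.

Hence $R$ is affine in $(g,g')$ on some square $(0,\varepsilon)^2$. Since $0\le R\le\min(g,g')$, this affine function vanishes on both axes and is identically zero. So $R=0$ at profiles with $t>0$. ∎

## 4 A Linear Redistribution Mechanism for Ordered Domains

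Let $D$ be $K$-ordered and let $n\ge p+2$. Convexity is not needed for the construction.

### 4.1 The Proposed Mechanism

The objects are assigned efficiently and the Clarke payments are collected. The rebate of an agent is computed from the other bids as follows.

- Sort the bids by decreasing size. Those in positions $p+1,\dots,n-1$ stay where they are.
- Rearrange the first $p$ bids. For $k=p,p-1,\dots,1$, put in position $k$ an unplaced bid with the least regret $d_k$. In a tie, choose one of smallest size.
- Put $\gamma_k=d_{k+1}(y_{k+1})$ for $1\le k\le p$, and pay the rebate
$$r_i=\frac{f(y)}{nKP},\qquad\text{where}\quad f(y)=\sum_{k=1}^p k\,\gamma_k.$$

Zero bids have the least regret and the least size, so the ranking is zero-last. On $D$ we have $d_{k+1}(x)=x_1-x_{k+1}$, with $x_{p+1}=0$, so the rebate is linear.

**Proof of Theorem 2(b):** By Lemma 2, it suffices to show that $t/K\le f\le KP\,t$ for the list $y$.

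*Step 1: the upper bound.* One of the bids $y_1,\dots,y_{k+1}$, say $y_a$, receives an option $j\ge k+1$. The choice of $y_{k+1}$ and Lemma 1(a) give

$$\gamma_k\le d_{k+1}(y_a)\le K\,d_j(y_a)\le Kt.$$

Thus $f\le KP\,t$.

*Step 2: for each $k\le p$, there is an $l$ with $k\le l\le p$ and*

$$Q_k\le Q_{l+1}+K\gamma_l.\tag{6}$$

We may assume $Q_k>0$. Apply Lemma 1(b) to a set of $k$ most expensive objects. It gives a bid $y_a$ with $a\ge k+1$ that demands an object $s$ with $q_s\ge Q_k$.

If $a\ge p+1$, then $Q_k\le q_s\le\|y_a\|\le\gamma_p$, so (6) holds with $l=p$.

Otherwise put $l=a-1$. Some object $j\le l+1$ has $q_j\le Q_{l+1}$. Since $y_a$ demands $s$,

$$Q_k-Q_{l+1}\le q_s-q_j\le y_{as}-y_{aj}\le d_j(y_a)\le K\,d_{l+1}(y_a)=K\gamma_l.$$

*Step 3: the lower bound.* Downward induction using (6) gives $Q_k\le K\sum_{l\ge k}\gamma_l$. Summing over $k$ yields $t\le Kf$. ∎

### 4.2 Optimality under a Common Order

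On $D_\ge$, this mechanism is asymptotically optimal in its class.

**Theorem 5.** *Let $D=D_\ge$ and $n\ge p+2$. Let $e_n$ be the supremum of the efficiencies of admissible, anonymous linear rebate functions with zero-last rankings. Then*

$$\frac{n-p-1}{n}\cdot\frac{2}{p(p+1)}\le e_n\le\frac{2}{p(p+1)}.$$

**Proof:** The lower bound is Theorem 2(b) with $K=1$. For the upper bound, take such a rebate function with efficiency $e>0$. Fix $1\le k\le p$ and put $h_k=u_1+\dots+u_k$.

A list of zeros and at most $k$ copies of $h_k$ has zero surplus. So (2) gives $c_j\cdot h_k=0$ for $j\le k$. A profile of zeros and $k+1$ copies has positive surplus, so $c_{k+1}\cdot h_k>0$.

Now let $k$ agents bid $Mh_k$ with $M>1$, let one agent bid $u_1$, and let the rest bid zero. Each large bidder pays 1, so $t=k$. Removing any non-zero bidder leaves zero surplus. Hence only the $n-k-1$ zero bidders can receive rebates.

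In the list of a zero bidder, the non-zero bids fill positions $1,\dots,k+1$. If $u_1$ were in a position $a\le k$, the rebate would be $M\,c_{k+1}\cdot h_k+c_a\cdot u_1$, which is infeasible for large $M$. So for large $M$, the bid $u_1$ is in position $k+1$, and (1) gives

$$(n-k-1)\,c_{k+1}\cdot u_1\ge ek.$$

Finally, let $p+1$ agents bid $u_1$ and the rest bid zero. Then $t=1$. Since $c_1\cdot u_1=0$,

$$1\ge R=n\sum_{k=1}^{p-1}c_{k+1}\cdot u_1+(n-p-1)\,c_{p+1}\cdot u_1\ge e\sum_{k=1}^p k=eP.$$

∎

Non-linear rebates have efficiency tending to 1 on this domain (take $f=t$ in Lemma 2). So restricting to the class in Theorem 5 asymptotically costs a factor of exactly $p(p+1)/2$.

## 5 Redistribution Mechanisms for Unrestricted Valuations

Throughout this section, $D=\mathbb R_+^p$ and $n\ge p+2$. We first show that one entry, or one difference of two entries, always approximates the surplus.

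For a list of at least $p+1$ bids, let $H$ consist of the $p$ bids of largest size. Let $\mu$ be the size of the next bid, and put

$$\beta=\min_\sigma\max_{x\in H}d_{\sigma(x)}(x),$$

where $\sigma$ ranges over the bijections from $H$ to the objects.

**Lemma 3.** $\max(\beta,\mu)\le t\le P\max(\beta,\mu)$.

**Proof:** One of the $p+1$ largest bids receives nothing, so $\mu\le t$ by Lemma 1(a). By the same lemma, each winner has regret at most $t$ for her object, and each loser has regret at most $t$ for every object. Extending the assignment of the winners in $H$ to a bijection shows that $\beta\le t$.

Suppose that $Q_k-Q_{k+1}>\max(\beta,\mu)$ for some $k$, and let $S$ consist of the $k$ most expensive objects. A bid $x$ that demands $s\in S$ has $\|x\|\ge q_s>\mu$, so it belongs to $H$. For every object $j\notin S$, it also has

$$d_j(x)\ge x_s-x_j\ge q_s-q_j>\beta.$$

A bijection attaining $\beta$ must therefore map all such bids into $S$. This is impossible, because there are at least $k+1$ of them by Lemma 1(b). Hence

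$$t=\sum_{k=1}^p k\,(Q_k-Q_{k+1})\le P\max(\beta,\mu).$$

∎

### 5.1 A Mechanism of Width Four

Take $f=\max(\beta,\mu)$. By Lemmas 2 and 3, $r_i=f(b_{-i})/n$ is admissible and has efficiency at least $\frac{n-p-1}{nP}$.

As tests, compare all pairs among the quantities $y_{aj}$ and $y_{aj}-y_{ak}$. Each test involves at most four entries. Their signs determine the favourites, the set $H$, and the order of $\mu$ and all the regrets. So for each sign pattern, $f$ equals one fixed quantity of this kind. This completes the proof of Theorem 4. ∎

### 5.2 Linear Mechanisms with Many Agents

The next proposition completes the proof of Theorem 3.

**Proposition 1.** *If $n\ge p^2+2$, there is an admissible, anonymous linear rebate function with efficiency at least $\frac{n-p-1}{n\,p^4(p+1)}$.*

**Proof:** Define $f(y)=\sum_a c_a\cdot y_a$ with the following coefficient vectors: one copy of $u_j-u_k$ for each ordered pair $j\ne k$, one copy of $p^2\mathbf 1$, and zeros elsewhere. There are at least $p$ zeros. Rank the bids as follows.

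- Put the $(p+1)$st largest bid in the position with coefficient $p^2\mathbf 1$.
- If $\beta>0$, then $\beta=x_j-x_k$ for some $x\in H$ and $j\ne k$. Put this $x$ in the position with coefficient $u_j-u_k$.
- Put the other members of $H$ in positions with coefficient zero.
- Fill the remaining positions with the remaining bids.

The bids in $H$ contribute exactly $\beta$. The $(p+1)$st bid contributes between $p^2\mu$ and $p^3\mu$. At most $p^2-p$ further terms are non-zero, and each lies in $[-\mu,\mu]$. Thus

$$\max(\beta,\mu)\le f\le2p^3\max(\beta,\mu).$$

Lemma 3 gives $t/P\le f\le2p^3t$, and Lemma 2 applies. ∎

With many more agents, almost all of the surplus can be returned.

**Theorem 6.** *For fixed $p$ and $D=\mathbb R_+^p$, there are rankings and admissible, anonymous linear rebate functions with efficiency $1-O(n^{-1/p})$ as $n\to\infty$. The implied constant depends on $p$.*

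**Proof:** *Step 1: a sparse formula for the surplus.* By Theorem 1, $t=\sum_jW^{+j}-pW$. For each of these $p+1$ markets, choose an optimal assignment that assigns every object, including the duplicate. This is possible because values are non-negative and there are at least $p+1$ bids. Collecting terms gives

$$t(y)=\sum_a v_a\cdot y_a.$$

The $v_a$ depend on $y$ and are integer vectors in $[-p,p]^p$. At most $h=p(p+2)$ of them are non-zero, and

$$\sum_a v_a=\sum_j(\mathbf 1+u_j)-p\mathbf 1=\mathbf 1.$$

*Step 2: the coefficients.* Define $f$ using $h$ copies of every non-zero integer vector in $[-p,p]^p$, one further copy of $\mathbf 1$, and zeros elsewhere. The number $L$ of non-zero coefficient vectors depends only on $p$. By symmetry, their sum is $\mathbf 1$.

*Step 3: the ranking.* For large $n$, put

$$s=\left\lfloor\left(\frac{n-1-p-h}{L}\right)^{1/p}\right\rfloor.$$

At least $Ls^p$ bids lie outside $H$ and have $v_a=0$. They belong to $[0,\mu]^p$, so $L$ of them lie in one cube of side $\mu/s$.

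Put each bid with $v_a\ne0$ in a position with coefficient $v_a$. Fill the other positions that have non-zero coefficients with bids from the cube. The remaining bids take the positions with coefficient zero.

*Step 4: the error.* The bids with $v_a\ne0$ contribute exactly $t$. The coefficients applied to the bids from the cube sum to $\mathbf 1-\mathbf 1=0$. So subtracting a fixed corner of the cube from each of these bids does not change their total contribution. Each coefficient vector has $\ell_1$-norm at most $p^2$, and $\mu\le t$. Therefore

$$|f-t|\le\varepsilon t,\qquad\text{where}\quad\varepsilon=Lp^2/s=O(n^{-1/p}).$$

Once $\varepsilon<1$, Lemma 2 gives efficiency at least $\frac{n-p-1}{n}\cdot\frac{1-\varepsilon}{1+\varepsilon}$. ∎

*Note:* In these two mechanisms the coefficients are fixed, and the ranking does all the non-linear work. By Theorem 2, such a ranking cannot be zero-last. Incentives are unaffected, because an agent's list never depends on her own bid.

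## 6 Conclusion

We extended the impossibility theorem of Gujar and Narahari in three directions and showed that each extension is sharp. For convex domains containing zero, zero-last rankings and $n\ge p+2$, it holds exactly when the domain is not $K$-ordered for any $K$. For unrestricted valuations and anonymous linear rebates, it holds under all rankings exactly when $n\le p^2+1$. For unrestricted valuations and $n\ge p+2$, it holds at width three and fails at width four.

Some questions remain. For $p\ge3$, the two bounds relating $e$ and $K$ in Theorem 2 do not match. We have not characterized non-convex domains or the case $n=p+1$. We also do not know the best rate of convergence in Theorem 6.

## A Ordering of the Agents by Marginal Contribution

### A.1 The Ranking of Gujar and Narahari

To rank agents $i$ and $j$, the procedure in [5, Appendix A.2] first compares the best allocation containing $i$ but not $j$ with the best one containing $j$ but not $i$.

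Suppose $i$ has the larger marginal contribution, that is, $W(b_{-j})>W(b_{-i})$. An optimal allocation without $j$ then beats every allocation without $i$, so it contains $i$. Hence $i$ is ranked ahead of $j$.

Now suppose that $k\le p$ agents bid $x\in(0,\infty)^p$ and the others bid zero. The marginal contributions are $x_{(k)}>0$ and $0$ respectively. So the zero bids come last, as claimed after Theorem 2.

### A.2 The Domains on Which Such Rankings Work

**Proposition 2.** *Let $D$ be a convex cone and $n\ge p+2$. Fix an anonymous zero-last ranking that orders the other agents' bids by their marginal contributions within that list, whenever these differ. This ranking admits an admissible linear rebate function with non-zero efficiency if and only if there are a non-empty set $S$ of objects and $0<\delta\le1$ such that, for all $x\in D$,*

$$d_j(x)=0\quad(j\in S),\qquad d_j(x)\ge\delta\|x\|\quad(j\notin S).$$

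**Proof:** *The "only if" part.* Take $x$, $S$ and $s$ from Observation 2 in the proof of Theorem 2. We may assume that $s<p$ and $\|x\|=1/3$.

Any list with at most $s$ non-zero bids has zero surplus. So (2) gives $c_j\cdot z=0$ for $j\le s$ and $z\in D$. A profile of zeros and $s+1$ copies of $x$ has positive surplus, so $\eta=c_{s+1}\cdot x>0$.

Let $x'\in D$ have size 1. Consider the list made of $x'$, $s$ copies of $x$, and zeros. The marginal contribution of $x'$ is at least $2/3$, and that of each copy of $x$ is at most $1/3$. So $x'$ is ranked first and the rebate is $\eta$.

For this list, $\mu=0$ and $\beta\le d_j(x')$ for every object $j\notin S$. By (2) and Lemma 3, $\eta\le P\,d_j(x')$. We can take $\delta=\eta/P$.

*The "if" part.* Let $s=|S|$, let $\nu$ be the $(s+1)$st largest size in the list, and put

$$f(y)=\sum_{k>s}\|y_k\|.$$

This function is linear, because $\|x\|=x_j$ on $D$ for any $j\in S$. One of the $s+1$ largest bids receives an option outside $S$, so $\delta\nu\le t$ by Lemma 1(a).

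Suppose the set $S'$ of objects priced above $\nu$ is non-empty. By Lemma 1(b), at least $|S'|+1$ bids have size above $\nu$, so $|S'|<s$. An object of $S\setminus S'$ is then a favourite of every bid and is cheaper than every object of $S'$. So nobody demands an object of $S'$, a contradiction. Thus all prices are at most $\nu$, and $t\le p\nu$.

By Theorem 1, the marginal contribution of a bid $x$ lies between $\|x\|-\nu$ and $\|x\|$. A bid of size above $2\nu$ therefore precedes all bids of size at most $\nu$, and so it occupies one of the first $s$ positions. Also, one of the $s+1$ largest bids lies beyond position $s$. Hence $\nu\le f\le2n\nu$, which gives

$$t/p\le f\le(2n/\delta)\,t.$$

Lemma 2 completes the proof. ∎

The domain $D_\ge$ contains both $u_1$ and $\mathbf 1$, so it fails this condition. On $D_\ge$, no ranking covered by Proposition 2 can replace the ranking by regret of Section 4.
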